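# A Short Proof of the Convergence Rate of Variationally Stable Doob's Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variationally stable Doob's matching learns the guidance of a diffusion model by gradient-penalized regression over ReQU networks. Chang, Duan, Jiao, Li, Xu and Yang proved that its mean squared error at noise level $\sigma$ is at most $C\sigma^{-8}n^{-2/(d+8)}\log^4 n$ for large $n$. We give a short proof for the same estimator under the same assumptions. The proof has three parts: a Gaussian integration by parts, a network obtained by randomly rounding the input, and a count of sign patterns of the loss. It quotes no theorem about neural networks, applies to every $n\ge2$, and lowers $\log^4n$ to $\log^2n$. We also recover their Wasserstein-2 guarantee, without stochastic calculus, and their results on low-dimensional data.

## 1 Introduction

A pre-trained diffusion model (Song et al., 2021) samples from a reference law $p_0$. Posterior sampling and reward-guided generation call instead for a tilted law $q_0\propto wp_0$. One can reach it without retraining by adding the *guidance* $\nabla\log h^*$ to the reference score. Here $h^*$ is Doob's $h$-function, the conditional mean of the weight given a noisy sample. Least squares estimates $h^*$, but a small excess risk says nothing by itself about the gradient.

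Chang et al. (2026) therefore penalize the gradient of the fitted network. Their main theorem (Theorem 5.3 there) is a convergence rate for the resulting guidance, and their sampling guarantee rests on it. The proof constructs the minimizer of the penalized population risk in a weighted Sobolev space, bounds its bias, and proves stability around it. It then controls three empirical processes and imports three results on networks: a simultaneous approximation theorem, a representation of derivatives by other networks, and a pseudo-dimension bound.

We know of no other proof of that theorem. The closest work treats different estimators. Ding et al. (2025) and Xu and Yang (2026) obtain gradient rates for penalized regression over *convex* classes on bounded domains. Xie et al. (2026) study a penalized logistic loss, again through the population minimizer. Suchkov (2026) obtains a faster guidance rate with a different penalty, which uses the exact reference score and a second class of test networks.

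In this paper we prove the theorem directly. We expand the risk at $h^*$, write down the approximating network explicitly, and treat the penalized loss as a single function.

### 1.1 Contributions

(i) We prove Theorem 5.3 of Chang et al. (2026) from three short lemmas (Theorem 3.4). The only results quoted are the Vapnik–Chervonenkis inequality and Warren's bound on sign patterns of polynomials. The sample-size threshold disappears and two logarithms are saved.

(ii) We deduce their Wasserstein-2 bound by a discrete-time argument (Theorem 3.7). The required number of steps falls from order $\varepsilon^{-6}\log^2(1/\varepsilon)$ to order $\varepsilon^{-3}\log^2(1/\varepsilon)$.

(iii) The same proofs give both of their low-dimensional results (Corollary 3.8).

### 1.2 Organization

Section 2 recalls the estimator and the sampler. Section 3 states the results and credits the ideas behind them, and Section 4 concludes. The appendices contain all proofs, with the main theorem proved in Appendix A.

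**Notation.** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $D_k$ for partial derivatives, and $G$ for a standard Gaussian vector. The letter $c$ denotes an absolute constant. Unless stated otherwise, $C$ depends only on $d$ and on the bounds $\underline B,\bar B$ of Assumption 2, and may change from line to line.

## 2 Preliminaries on Doob's Matching

### 2.1 Doob's $h$-function

Let $q_0\propto wp_0$ be probability measures on $\mathbb R^d$, and put $\mu_s=e^{-s}$ and $\sigma_s^2=1-e^{-2s}$. For $s>0$, let $p_s$ and $q_s$ be the densities of $\mu_sX+\sigma_sG$, where $X$ is independent of $G$ and has law $p_0$ or $q_0$, respectively.

Fix $0\le t<T$ and abbreviate $\mu=\mu_{T-t}$ and $\sigma=\sigma_{T-t}$. With $X\sim p_0$, set
$$Y=\mu X+\sigma G,\qquad W=w(X).$$
Doob's $h$-function is $h^*(y)=h_t^*(y)=\mathbb E(W\mid Y=y)$. By Bayes' rule,
$$h^*(y)=\int w\,d\pi_y,\qquad \pi_y(dx)\propto\exp\Big\{\frac{\mu\, y\cdot x}{\sigma^2}-\frac{\mu^2|x|^2}{2\sigma^2}\Big\}p_0(dx),\tag{2.1}$$
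and
$$q_{T-t}=p_{T-t}\,h_t^*/\mathbb EW.\tag{2.2}$$
We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p_{T-t})$. For $\lambda>0$, we put $\|u\|_\lambda^2=\|u\|^2+\lambda\|\nabla u\|^2$.

### 2.2 Guidance estimation

Let $\varrho(z)=\max(z,0)^2$, applied coordinatewise. A ReQU network of depth $L$ is a function $h(y)=z_{L+1}\in\mathbb R$, where
$$z_1=A_0y+a_0,\qquad z_{j+1}=A_j\varrho(z_j)+a_j\quad(1\le j\le L).$$
Its weights are the entries of the $A_j$ and $a_j$. Let $\mathrm{NN}(L,S)$ consist of the networks of depth at most $L$ with at most $S$ nonzero weights.

Given independent copies $(Y_i,W_i)_{i\le n}$ of $(Y,W)$, define
$$\ell_h(y,\omega)=\{h(y)-\omega\}^2+\lambda|\nabla h(y)|^2,\qquad J(h)=\mathbb E\,\ell_h(Y,W),\qquad \hat J(h)=\frac1n\sum_{i=1}^n\ell_h(Y_i,W_i).$$
As in Chang et al. (2026), $\hat h=\hat h_t$ denotes a measurable minimizer of $\hat J$ over a class $\mathscr H_t$. The guidance estimator is $\nabla\log\hat h$.

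### 2.3 Sampling

Fix $0<T_0<T$, an integer $K\ge1$ and a radius $R>0$. Put $\eta=(T-T_0)/K$ and $t_k=k\eta$. Let $b_k=\hat s(t_k,\cdot)+\nabla\log\hat h_{t_k}$, where $\hat s$ is a fixed estimate of the reference score. The exponential integrator starts from $\hat Z_0\sim\mathcal N(0,I_d)$ and, with fresh Gaussian vectors $G_k$, sets
$$\hat Z_{k+1}=e^\eta\hat Z_k+2(e^\eta-1)\,b_k(\hat Z_k)+\sqrt{e^{2\eta}-1}\;G_k,\qquad0\le k<K.\tag{2.3}$$
Its output is $\mu_{T_0}^{-1}\hat Z_K\mathbf 1\{|\hat Z_K|<R\}$. We write $\hat q$ for the law of the output given the training data.

## 3 Convergence Analysis

### 3.1 Assumptions

The hypotheses are those of Chang et al. (2026).

**Assumption 1** (Bounded support). The law $q_0$ is supported in $[-1,1]^d$.

**Assumption 2** (Bounded weight). On the support of $p_0$, $0<\underline B\le w\le\bar B<\infty$.

Together they imply that $p_0$ is also supported in $[-1,1]^d$. The third assumption concerns only the sampler.

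**Assumption 3** (Reference score error). $\eta\sum_{k<K}\|\hat s(t_k,\cdot)-\nabla\log p_{T-t_k}\|^2_{L^2(p_{T-t_k})}\le T\varepsilon_{\rm ref}^2$.

### 3.2 Error bounds for the guidance estimator

Although $h^*$ does not minimize $J$, the risk is quadratic around $h^*$ up to an error of order $\lambda^2$. We therefore never need the true minimizer.

**Lemma 3.1** (Stability at the target). *Under Assumptions 1 and 2, everywhere on $\mathbb R^d$,*
$$\underline B\le h^*\le\bar B,\qquad|D_kh^*|\le\bar B\sigma^{-2},\qquad|D_kD_lh^*|\le\bar B\sigma^{-4}.\tag{3.1}$$
*Moreover, every bounded $C^1$ function $h$ with bounded gradient satisfies*
$$\big|J(h)-J(h^*)-\|h-h^*\|_\lambda^2\big|\le\tfrac12\|h-h^*\|^2+8d^2\bar B^2\sigma^{-8}\lambda^2.\tag{3.2}$$

To approximate $h^*$, we perturb the input, round it to a finite grid, and average the resulting values of $h^*$. For a triangular perturbation this average is exactly a ReQU network. It inherits the range and derivative bounds of $h^*$ on the whole space, however coarse the grid. This is why neither clipping nor a sample-size threshold is needed to place it in the hypothesis class.

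**Lemma 3.2** (Approximation error). *Under Assumptions 1 and 2, let $r>0$ and let $N\ge1$ be an integer. There is $f\in\mathrm{NN}(d,c_dN^d)$, with $c_d$ depending only on $d$, such that $\underline B\le f\le\bar B$ and $|D_kf|\le\bar B\sigma^{-2}$ on $\mathbb R^d$, and*
$$|f-h^*|\le C\sigma^{-4}(r/N)^2,\qquad|\nabla f-\nabla h^*|\le C\sigma^{-4}\,r/N\qquad\text{on }[-r,r]^d.$$

Once we know which units are active at a data point, the entire loss at that point is a polynomial in the weights. A single count thus covers both the fit and the penalty.

**Lemma 3.3** (Generalization error). *Let $n\ge2$, let $L,S\ge1$ be integers, and let $\mathscr H\subseteq\mathrm{NN}(L,S)$ be nonempty. If $\ell_h(Y,W)\le M$ almost surely for each $h\in\mathscr H$, then*
$$\mathbb E\sup_{h\in\mathscr H}|J(h)-\hat J(h)|\le cM\sqrt{\frac{SL\{L+\log(ndS)\}}n}.$$

These three lemmas give the main theorem.

**Theorem 3.4** (Convergence rate of the guidance). *Under Assumptions 1 and 2, let $t\in[0,T)$ and $n\ge2$. Put*
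$$\lambda=n^{-2/(d+8)},\qquad L=\lceil C_d\log n\rceil,\qquad S=\lceil C_dn^{d/(d+8)}\rceil,$$
*where $C_d$ is a sufficiently large constant depending only on $d$, and take*
$$\mathscr H_t=\Big\{h\in\mathrm{NN}(L,S):\ \underline B/2\le h\le3\bar B/2,\ \ \max_k\|D_kh\|_\infty\le4\bar B\sigma_{T-t}^{-2}\Big\}.$$
*Then*
$$\mathbb E\|\nabla\log\hat h_t-\nabla\log h_t^*\|^2_{L^2(p_{T-t})}\le C\sigma_{T-t}^{-8}\,n^{-2/(d+8)}\log^2n.$$

Appendix A proves the lemmas and the theorem.

**Remark 3.5** (Comparison with previous work). The original proof passes through 22 auxiliary statements of Chang et al. (2026). The table lists them in the numbering of that paper.

| Task | Chang et al. (2026) | Here |
|---|---|---|
| From risk to gradient error | Population minimizer, weighted Green formula, score bound (4.1–4.4, 5.1, 5.2, B.1, C.1–C.5, D.6) | Lemma 3.1 |
| Approximation | Imported approximation theorem, clipping network, tail lemma (D.7, D.8, G.1) | Lemma 3.2 |
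| Generalization | Three empirical processes, contraction, covering numbers, imported derivative networks and pseudo-dimension bound (D.1–D.5, D.9) | Lemma 3.3 |

The ingredients have earlier sources. The estimates (3.1), up to constants, and the use of integration by parts are in Chang et al. (2026). Expanding at the target is the source-condition argument for Tikhonov regularization (Engl et al., 1989), and the same cross term appears in the oracle inequalities of Xu and Yang (2026).

Our approximant is a form of Schoenberg's quadratic spline operator (Marsden and Schoenberg, 1966), written as quantization with triangular dither (Wannamaker et al., 2000). Exact ReQU representations of products and splines appear in Li et al. (2020) and Belomestny et al. (2023).

The reduction to level sets is classical (Vapnik, 1998). Counting layer by layer is due to Bartlett et al. (1998, 2019), and Yang et al. (2023) applied it to network derivatives. Our contribution is to combine these ideas so that the middle column of the table is not needed.

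### 3.3 Error bounds for the guided sampler

The next lemma converts drift error into Wasserstein error.

**Lemma 3.6** (Error decomposition). *Let $q_0$ be supported in $\{|x|\le\sqrt d\}$, and let $T\ge1$, $\eta\le1/2$ and $R\ge2\mu_{T_0}\sqrt d$. With $e_k=\|b_k-\nabla\log q_{T-t_k}\|^2_{L^2(q_{T-t_k})}$,*
$$\mu_{T_0}^2\,\mathcal W_2^2(q_0,\hat q)\le d\sigma_{T_0}^2+2R^2\sqrt{\mathcal E},\qquad\mathcal E=de^{-2T}+\frac{7dT\eta}{\sigma_{T_0}^2}+4\eta\sum_{k<K}e_k.$$

Its proof adapts the discrete-time entropy method of Reeves and Pfister (2025) to (2.3). It ends with a maximal coupling, as in Chang et al. (2026), but needs no tail estimate. The following consequence contains their Theorem 5.6.

**Theorem 3.7** (Convergence rate of the sampler). *Under Assumptions 1–3, use the estimator of Theorem 3.4 at every $t_k$. Let $0<\varepsilon\le e^{-1}$ and $\Lambda=\log(1/\varepsilon)$, and choose*
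$$T=2\Lambda,\qquad T_0=-\tfrac12\log(1-\varepsilon),\qquad R^2=2(4d\mu_{T_0}^2+8\sigma_{T_0}^2)\log(2^{d+1}/\varepsilon),$$
$$K\ge4\varepsilon^{-3}\Lambda^2,\qquad\varepsilon_{\rm ref}^2\le C\varepsilon^2/\Lambda,\qquad n\ge\varepsilon^{-3(d+8)}\Lambda^{(d+8)/2}.$$
*Then $\mathbb E\,\mathcal W_2^2(q_0,\hat q)\le C\varepsilon\log^2(1/\varepsilon)$.*

Both results are proved in Appendix B.

### 3.4 Adaptivity to low-dimensional data

**Assumption 4** (Linear subspace). $X=P\bar X$, where $P\in\mathbb R^{d\times m}$, $P^\top P=I_m$ and $\bar X\in[-1,1]^m$.

**Corollary 3.8** (Intrinsic dimension). *Replace Assumption 1 by Assumption 4. In Theorem 3.4 take*
$$\lambda=n^{-2/(m+8)},\qquad L=\lceil C_m\log n\rceil,\qquad S=\lceil C_m(n^{m/(m+8)}+dm)\rceil,$$
*with $C_m$ sufficiently large, and use the derivative bound $4\sqrt m\,\bar B\sigma_{T-t}^{-2}$ in $\mathscr H_t$. Then, for $n\ge2$,*
$$\mathbb E\|\nabla\log\hat h_t-\nabla\log h_t^*\|^2\le Cd^2\sigma_{T-t}^{-8}n^{-2/(m+8)}\log^2n.$$
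*With these estimators, and with $m$ in place of $d$ in the condition on $n$, Theorem 3.7 holds with the bound $Cd^3\varepsilon\log^2(1/\varepsilon)$. Here $C$ depends only on $m,\underline B,\bar B$.*

This contains Theorem 5.9 and Corollary 5.10 of Chang et al. (2026). Appendix C gives the proof.

## 4 Conclusions

The rate of Doob's matching reflects three errors, each of order $\lambda^2$ up to logarithms. They are the cross term created by the penalty, the error of rounding to a grid with about $\lambda^{-1/2}$ points per axis, and the uniform deviation $\sqrt{S/n}$. Dividing by $\lambda$ gives the gradient rate. We make no claim that this rate is optimal.

## Outline of Appendices

Appendices A, B and C prove the results of Sections 3.2, 3.3 and 3.4, respectively. Appendix D states the classical results that we quote.

## A Derivations in Section 3.2

### A.1 Stability at the target

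*Proof of Lemma 3.1.* The range bound follows from (2.1). Let $\mathbb E_y$ denote expectation under $\pi_y$, let a tilde denote centering under $\pi_y$, and put $\alpha=\mu/\sigma^2$. Differentiating (2.1) gives $D_k\mathbb E_yF(X)=\alpha\,\mathbb E_y\{F(X)\tilde X_k\}$ for bounded $F$. Hence
$$D_kh^*=\alpha\,\mathbb E_y(\tilde W\tilde X_k),\qquad D_kD_lh^*=\alpha^2\,\mathbb E_y(\tilde W\tilde X_k\tilde X_l).$$
In the second formula, derivatives of the centering constants drop out because they multiply centered variables. Since $\alpha\le\sigma^{-2}$, $|\tilde W|\le\bar B$ and $\mathbb E_y\tilde X_k^2\le1$, Cauchy–Schwarz gives (3.1).

Put $u=h-h^*$. Because $\mathbb E(W\mid Y)=h^*(Y)$, expanding the squares yields
$$J(h)-J(h^*)=\|u\|_\lambda^2+2\lambda\langle\nabla h^*,\nabla u\rangle.$$
The field $F=u\nabla h^*$ is bounded and $C^1$, with bounded derivatives. Gaussian integration by parts, conditionally on $X$, gives $\mathbb E\{G\cdot F(Y)\}=\sigma\,\mathbb E\operatorname{div}F(Y)$. That is,
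$$\langle\nabla h^*,\nabla u\rangle=\mathbb E\big[u(Y)\{\sigma^{-1}G\cdot\nabla h^*(Y)-\Delta h^*(Y)\}\big].\tag{A.1}$$
By (3.1), the term in braces has $L^2$ norm at most $d\bar B\sigma^{-3}+d\bar B\sigma^{-4}\le2d\bar B\sigma^{-4}$. Therefore
$$2\lambda|\langle\nabla h^*,\nabla u\rangle|\le4d\bar B\sigma^{-4}\lambda\|u\|\le\tfrac12\|u\|^2+8d^2\bar B^2\sigma^{-8}\lambda^2.\qquad\square$$

### A.2 Approximation by random rounding

*Proof of Lemma 3.2.* The triangular density $(1-|z|)_+$ has distribution function
$$\Phi(z)=\tfrac12\{\varrho(z+1)-2\varrho(z)+\varrho(z-1)\}.$$
Let $\tau\in\mathbb R^d$ have independent coordinates with this law, and put $\delta=2r/N$. Let $\xi=\xi(y)$ be the point of the grid $\delta\{-N,\dots,N\}^d$ nearest to $y+\delta\tau$. Its coordinates are independent, and
$$\mathbb P(\xi_k>j\delta)=\Phi(y_k/\delta-j-\tfrac12),\qquad-N\le j<N.\tag{A.2}$$
Define
$$f(y)=\mathbb E\,h^*(\xi(y)).$$
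Then $\underline B\le f\le\bar B$.

*Step 1. The function $f$ is a network.* It is a linear combination of the $(2N+1)^d$ products $\prod_k\mathbb P(\xi_k=j_k\delta)$. By (A.2), each factor is an affine function of at most six first-layer units. The identity
$$4ab=\varrho(a+b)+\varrho(-a-b)-\varrho(a-b)-\varrho(b-a)\tag{A.3}$$
lets one further layer multiply two numbers and, with $b=1$, carry the others forward. So each product has depth $d$ and a number of weights bounded in terms of $d$. Placing these networks in parallel gives $f\in\mathrm{NN}(d,c_dN^d)$.

*Step 2. Derivatives.* Fix $k$, and let $\xi^j$ be $\xi$ with its $k$th coordinate replaced by $j\delta$. For any function $g$,
$$g(\xi)=g(\xi^{-N})+\sum_{j=-N}^{N-1}\mathbf 1\{\xi_k>j\delta\}\{g(\xi^{j+1})-g(\xi^j)\}.$$
The vectors $\xi^j$ are independent of $\xi_k$ and do not depend on $y_k$. Taking expectations and differentiating (A.2), we obtain
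$$D_k\,\mathbb E g(\xi)=\sum_{j=-N}^{N-1}\Phi'(y_k/\delta-j-\tfrac12)\;\mathbb E\,\frac{g(\xi^{j+1})-g(\xi^j)}\delta.\tag{A.4}$$
The coefficients are translates of the hat function, so they are nonnegative and sum to at most one. Their sum is exactly one when $|y_k|\le(N-\frac12)\delta$, and in particular when $|y_k|\le r$. Taking $g=h^*$ and using (3.1) gives $|D_kf|\le\bar B\sigma^{-2}$ on $\mathbb R^d$.

*Step 3. Errors.* Let $y\in[-r,r]^d$, so that $|\xi-y|_\infty\le3\delta/2$. By (A.4) and the mean value theorem, $D_kf(y)$ is an average of values of $D_kh^*$ at points within $3\delta/2$ of $y$ in the maximum norm. Hence $|\nabla f(y)-\nabla h^*(y)|\le C\sigma^{-4}\delta$ by (3.1).

Taking $g(x)=x_k$ in (A.4) shows that $y_k\mapsto\mathbb E\xi_k$ has derivative one on $[-r,r]$. It vanishes at zero by symmetry, so $\mathbb E\xi=y$. The linear term in the Taylor expansion of $h^*(\xi)$ at $y$ therefore has mean zero, and $|f(y)-h^*(y)|\le C\sigma^{-4}\delta^2$. $\square$

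### A.3 Generalization error

*Proof of Lemma 3.3.* The loss is pointwise continuous in the weights. By bounded convergence, we may replace $\mathscr H$ by a countable subclass without changing the supremum.

Let $\Pi$ be the largest number of patterns $(\mathbf 1\{\ell_h(y_i,\omega_i)>\beta\})_{i\le n}$ that $h\in\mathrm{NN}(L,S)$ produces, for any fixed level $\beta$ and any $n$ fixed points $(y_i,\omega_i)$. Since $\ell_h=\int_0^M\mathbf 1\{\ell_h>\beta\}\,d\beta$ almost surely, Lemma D.1 applied at each level gives
$$\mathbb E\sup_{h\in\mathscr H}|J(h)-\hat J(h)|\le2M\sqrt{\log(2\Pi)/n}.\tag{A.5}$$
We now bound $\Pi$.

*Step 1. Fix the architecture.* A hidden unit whose incoming weights and bias all vanish outputs zero. By deleting or adding such units, we may assume that every hidden layer has width $S$. The network then has at most $(L+1)S(S+d+1)$ weights. So there are at most
$$Q=(L+1)\{(L+1)S(S+d+1)\}^S$$
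ways to choose a depth and a list of $S$ positions, repetitions allowed, containing all nonzero weights. Fix one choice, and let $\theta$ collect the weights in those positions.

*Step 2. Fix the signs, one layer at a time.* We have $\varrho(z)=z^2\mathbf 1\{z>0\}$, $\varrho'(z)=2z\mathbf 1\{z>0\}$, and
$$z_{j+1}=A_j\varrho(z_j)+a_j,\qquad D_kz_{j+1}=A_j\operatorname{diag}\{\varrho'(z_j)\}D_kz_j.$$
Consider a set of parameters $\theta$ on which the indicators $\mathbf 1\{z>0\}$ are constant for all coordinates $z$ of $z_1,\dots,z_{j-1}$ at all the $y_i$. On this set, $z_j(y_i)$ and $D_kz_j(y_i)$ are polynomials in $\theta$ of degree at most $2^j-1$. Indeed, this holds for $j=1$, and each recursion turns degree $\kappa$ into degree at most $2\kappa+1$.

For a hidden layer $j$, the $nS$ indicators of the coordinates of $z_j(y_i)$ split this set into at most
$$\Xi=2(2^{L+3}en)^S$$
parts, by Lemma D.2. After the last hidden layer, the $n$ quantities $\ell_h(y_i,\omega_i)-\beta$ are polynomials of degree at most $2^{L+2}$ on each part. They produce at most $\Xi$ patterns there.

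Thus $\Pi\le Q\,\Xi^{L+1}$, which gives $\log(2\Pi)\le cSL\{L+\log(ndS)\}$. Substitute this in (A.5). $\square$

### A.4 Convergence rate of the guidance

*Proof of Theorem 3.4.* We use the identities $n^{d/(d+8)}=\lambda^{-d/2}=n\lambda^4$.

*Step 1. Approximation.* Take $f$ from Lemma 3.2 with $N=\lceil\lambda^{-1/2}\rceil$ and $r=1+\sqrt{2\log n}$. If $C_d\ge\max(d/\log2,\,2^dc_d)$, then $f\in\mathscr H_t$ for every $n\ge2$. Moreover,
$$\mathbb P(|Y|_\infty>r)\le\mathbb P\big(|G|_\infty>\sqrt{2\log n}\big)\le2d/n\le2d\lambda^2.$$
Using the error bounds inside $[-r,r]^d$ and the global bounds outside it, we get
$$\|f-h^*\|_\lambda^2\le C\sigma^{-8}(r^4+r^2+1)\lambda^2\le C\sigma^{-8}\lambda^2\log^2n.$$

*Step 2. Estimation.* On $\mathscr H_t$ the loss is at most $C\sigma^{-4}$. Since $S\le Cn\lambda^4$ and $L\le C\log n$, Lemma 3.3 gives
$$\Gamma:=\mathbb E\sup_{\mathscr H_t}|J-\hat J|\le C\sigma^{-4}\lambda^2\log n.$$
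From $\hat J(\hat h)\le\hat J(f)$ and $\mathbb E\hat J(f)=J(f)$ we obtain $\mathbb EJ(\hat h)\le J(f)+\Gamma$. Put $u=\hat h-h^*$. Subtracting $J(h^*)$ and applying (3.2) to both $\hat h$ and $f$ yields
$$\tfrac12\mathbb E\|u\|_\lambda^2\le\tfrac32\|f-h^*\|_\lambda^2+\Gamma+C\sigma^{-8}\lambda^2\le C\sigma^{-8}\lambda^2\log^2n.\tag{A.6}$$

*Step 3. Conclusion.* We have $\nabla\log\hat h-\nabla\log h^*=(\nabla u-u\nabla\log h^*)/\hat h$. Here $\hat h\ge\underline B/2$, $|\nabla\log h^*|\le C\sigma^{-2}$ and $|u|\le2\bar B$. Hence, pointwise,
$$|\nabla\log\hat h-\nabla\log h^*|^2\le C\big(|\nabla u|^2+\sigma^{-4}|u|\big)\le C\big(|\nabla u|^2+\lambda^{-1}u^2+\lambda\sigma^{-8}\big).$$
Integrating and using (A.6),
$$\mathbb E\|\nabla\log\hat h-\nabla\log h^*\|^2\le C\big(\lambda^{-1}\mathbb E\|u\|_\lambda^2+\lambda\sigma^{-8}\big)\le C\sigma^{-8}\lambda\log^2n.\qquad\square$$

## B Derivations in Section 3.3

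### B.1 Error decomposition

*Proof of Lemma 3.6.* We may assume that every $e_k$ is finite. Put
$$v=e^{2\eta}-1,\qquad a=2(e^\eta-1),\qquad a'=ve^{-\eta}.$$
Draw $X\sim q_0$ and, with independent Gaussian vectors, define
$$Z_K=\mu_{T_0}X+\sigma_{T_0}G,\qquad e^\eta Z_k=Z_{k+1}+\sqrt v\,G_k'\quad(k=K-1,\dots,0).$$
Then $Z_k\sim q_{T-t_k}$, and the sequence is Markov in both directions. Let $s_k=\nabla\log q_{T-t_k}$ and $\mathsf I_k=\mathbb E|s_k(Z_k)|^2$. Lemma D.3 gives $\mathsf I_k\le d/\sigma_{T_0}^2$.

*Step 1. One transition.* Let $\varphi$ be the $\mathcal N(0,vI_d)$ density. The transition densities from $y$ to $x$ of $(Z_k)$ and of the sampler (2.3) are, respectively,
$$\frac{e^{d\eta}\varphi(e^\eta y-x)\,q_{T-t_{k+1}}(x)}{q_{T-t_k}(y)}\qquad\text{and}\qquad\varphi\big(e^\eta y-x+ab_k(y)\big).$$
Let $\Delta_k$ be the expected logarithm of their ratio at $(y,x)=(Z_k,Z_{k+1})$. Writing $\mathsf H$ for differential entropy,
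$$\Delta_k=\mathsf H(e^\eta Z_k)-\mathsf H(Z_{k+1})+\frac1{2v}\mathbb E\big\{|\sqrt v\,G_k'+ab_k(Z_k)|^2-v|G_k'|^2\big\}.$$
The entropy difference is at most $v\mathsf I_{k+1}/2$, by integrating the identity in Lemma D.3. Differentiating $q_{T-t_k}(y)=e^{d\eta}\,\mathbb E\varphi(e^\eta y-Z_{k+1})$ gives $\mathbb E(\sqrt v\,G_k'\mid Z_k)=-a's_k(Z_k)$. Completing the square,
$$\Delta_k\le\frac v2\mathsf I_{k+1}-\frac{a'^2}{2v}\mathsf I_k+\frac1{2v}\mathbb E|ab_k(Z_k)-a's_k(Z_k)|^2.$$
For $\eta\le1/2$ we have
$$2\eta\le v\le4\eta,\qquad a\le v,\qquad0\le a-a'=2(\cosh\eta-1)\le2\eta^2,\qquad\frac{a'^2}{2v}=\frac v2e^{-2\eta}\ge\frac v2-4\eta^2.$$
Since $ab_k-a's_k=a(b_k-s_k)+(a-a')s_k$, the last term in the bound on $\Delta_k$ is at most $4\eta e_k+2\eta^3\mathsf I_k$. Thus
$$\Delta_k\le\frac v2(\mathsf I_{k+1}-\mathsf I_k)+5\eta^2\mathsf I_k+4\eta e_k.\tag{B.1}$$

*Step 2. Summation.* By convexity of relative entropy and $|X|^2\le d$,
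$$\mathrm{KL}\big(q_T\,\|\,\mathcal N(0,I_d)\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu_TX,\sigma_T^2I_d)\,\|\,\mathcal N(0,I_d)\big)\le-\frac d2\log(1-e^{-2T})\le de^{-2T}.$$
The first term in (B.1) telescopes. Data processing and the chain rule therefore give
$$\mathrm{KL}\big(\mathrm{Law}(Z_K)\,\|\,\mathrm{Law}(\hat Z_K)\big)\le de^{-2T}+(2\eta+5T\eta)\frac d{\sigma_{T_0}^2}+4\eta\sum_{k<K}e_k\le\mathcal E.$$

*Step 3. Coupling.* By Pinsker's inequality, we can couple $\hat Z_K$ with $(X,G)$ so that $\mathbb P(\hat Z_K\ne Z_K)\le\sqrt{\mathcal E/2}$. Put $U=\mu_{T_0}X$ and $V=\hat Z_K\mathbf 1\{|\hat Z_K|<R\}$. Since $|U|\le R/2$, we always have $|V-U|\le3R/2$.

On the event $\hat Z_K=Z_K$, we also have $|V-U|\le|Z_K-U|=\sigma_{T_0}|G|$. This is an equality if $|Z_K|<R$. Otherwise $V=0$ and $|U|\le R/2\le|Z_K-U|$. Hence
$$\mu_{T_0}^2\mathcal W_2^2(q_0,\hat q)\le\mathbb E|V-U|^2\le d\sigma_{T_0}^2+\tfrac94R^2\sqrt{\mathcal E/2}\le d\sigma_{T_0}^2+2R^2\sqrt{\mathcal E}.\qquad\square$$

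### B.2 Convergence rate of the sampler

*Proof of Theorem 3.7.* We have $\sigma_{T_0}^2=\varepsilon$, $T\ge2$, $T\eta\le T^2/K\le\varepsilon^3$ and $R\ge2\mu_{T_0}\sqrt d$. So Lemma 3.6 applies.

The condition on $n$ says that $\lambda\le\varepsilon^6/\Lambda$. As $\log n=\frac{d+8}2\log(1/\lambda)$ and $\lambda\log^2(1/\lambda)$ increases on $(0,e^{-2}]$, it follows that $\lambda\log^2n\le C\varepsilon^6\Lambda$.

By (2.2), $\nabla\log q_{T-t}=\nabla\log p_{T-t}+\nabla\log h_t^*$ and $q_{T-t}\le(\bar B/\underline B)p_{T-t}$. Assumption 3 and Theorem 3.4 now give
$$\eta\sum_{k<K}\mathbb Ee_k\le CT\big(\varepsilon_{\rm ref}^2+\varepsilon^{-4}\lambda\log^2n\big)\le C\varepsilon^2\Lambda^2.$$
Hence $\mathbb E\mathcal E\le d\varepsilon^4+7d\varepsilon^2+C\varepsilon^2\Lambda^2$, and $\mathbb E\sqrt{\mathcal E}\le C\varepsilon\Lambda$ by Jensen's inequality. Since $R^2\le C\Lambda$ and $\mu_{T_0}^2\ge1/2$, Lemma 3.6 gives the claim. $\square$

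## C Derivations in Section 3.4

*Proof of Corollary 3.8.* Here $C$ depends only on $m,\underline B,\bar B$. By (2.1), $h^*=\bar h^*\circ P^\top$, where $\bar h^*$ is the $h$-function in $\mathbb R^m$ for $\bar X$ and the weight $w\circ P$. Also $P^\top Y=\mu\bar X+\sigma P^\top G$, and $P^\top G$ is standard Gaussian in $\mathbb R^m$. We check the three inputs of Appendix A.4.

*Step 1. Stability.* We have $\nabla h^*=P(\nabla\bar h^*)\circ P^\top$ and $\Delta h^*=(\Delta\bar h^*)\circ P^\top$. Thus $|\nabla h^*|\le\sqrt m\,\bar B\sigma^{-2}$, and the term in braces in (A.1) equals its $m$-dimensional counterpart. So (3.2) holds with $m$ in place of $d$.

*Step 2. Approximation.* Choose $\bar f$ as in Step 1 of Appendix A.4, in dimension $m$, and put $f=\bar f\circ P^\top$. By (A.3) with $b=1$, one extra layer of $4m$ units computes $P^\top y$. It uses at most $4m(d+1)$ weights and multiplies the number of the others by at most four. As $|D_kf|\le\sqrt m\,\bar B\sigma^{-2}$, we get $f\in\mathscr H_t$. Since $P$ is an isometry, $\|f-h^*\|_\lambda^2$ equals its $m$-dimensional counterpart and is at most $C\sigma^{-8}\lambda^2\log^2n$.

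*Step 3. Generalization.* Now $M\le Cd\sigma^{-4}$, $S\le Cdn\lambda^4$ and $L+\log(ndS)\le Cd\log n$. Lemma 3.3 gives $\Gamma\le Cd^2\sigma^{-4}\lambda^2\log n$.

Consequently (A.6) holds with an extra factor $d^2$, and so does the guidance bound. For the sampler, $|X|\le\sqrt m\le\sqrt d$, so Lemma 3.6 applies. The computation in Appendix B.2 gives $\mathbb E\mathcal E\le Cd^2\varepsilon^2\Lambda^2$. Together with $R^2\le Cd^2\Lambda$, this yields the bound $Cd^3\varepsilon\Lambda^2$. $\square$

## D Auxiliary Lemmas

The main theorem uses only the first two of these classical results.

**Lemma D.1** (Vapnik–Chervonenkis inequality; Devroye and Lugosi, 2001, Theorem 3.1). *Let $\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. If a countable class $\mathcal A$ of measurable sets picks out at most $\Pi$ different subsets of any $n$ points, then*
$$\mathbb E\sup_{A\in\mathcal A}|\nu_n(A)-\nu(A)|\le2\sqrt{\log(2\Pi)/n}.$$

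**Lemma D.2** (Warren, 1968; in the form of Anthony and Bartlett, 1999, Theorem 8.3). *Let $k\ge S\ge1$ and $\kappa\ge1$. For at most $k$ real polynomials $g_i$ of degree at most $\kappa$ in at most $S$ variables, the vector $(\mathbf 1\{g_i(\theta)>0\})_i$ takes at most $2(2e\kappa k/S)^S$ values as $\theta$ varies.*

**Lemma D.3** (de Bruijn's identity and monotonicity of Fisher information; Stam, 1959; Dembo et al., 1991). *Let $U\in\mathbb R^d$ be a bounded random vector independent of $G$. For $v>0$, let $g_v$ be the density of $U+\sqrt v\,G$, and put $\mathsf I(v)=\int|\nabla\log g_v|^2g_v$. Then $\mathsf I$ is nonincreasing, $\mathsf I(v)\le d/v$, and the entropy $\mathsf H(U+\sqrt v\,G)=-\int g_v\log g_v$ is finite, with*
$$\frac{\mathrm d}{\mathrm dv}\mathsf H(U+\sqrt v\,G)=\tfrac12\mathsf I(v).$$
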